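\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}

\title{Minimal Recurrences for Matrices with Semi-Regular Margins:\\ Exponential Lower Bounds, and the Exact Order for Large Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $a\ge b\ge2$. The number of binary, or non-negative integer, matrices with row sums $a$ and column sums $b$ satisfies a linear recurrence in the size of the matrix, with polynomial coefficients. We prove that the least order of such a recurrence is at most the number of necklaces with $a$ black and $b$ white beads, with equality whenever $2a>b(b-2)$. For all $a\ge b$ the order is at least exponential in $b$, and for square matrices with line sums $r$ it is at least $2^{r-1}$. The results persist when finitely many fixed rows, and fixed columns of sum at most $b$, are adjoined to the margins.

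\medskip{\footnotesize Keywords: contingency tables, bipartite graphs, P-recursive sequences, lower bounds}
\end{abstract}

\section{Introduction}

Write $N(\p,\q)$ and $M(\p,\q)$ for the numbers of binary and of $\N$-valued matrices whose row sums are $\p$ and whose column sums are $\q$. In this paper we ask how short a linear recursion for these numbers can be.

When the row sums are at most $a$ and the column sums at most $b$, Miller and Harrison \cite{mh} give a recursion with at most $\binom{a+b-1}{b-1}$ terms. It runs over a lookup table that grows with the matrix. For semi-regular margins (all row sums $a$, all column sums $b$), Gessel's theory \cite{gessel} shows that a table of fixed size suffices, because the counts obey a linear recurrence with polynomial coefficients. The order of that recurrence is the number of values which have to be kept.

We determine the least possible order when $2a>b(b-2)$. For each fixed column sum, this covers all but finitely many row sums. If $a$ and $b$ are also coprime, the answer is the rational Catalan number
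$$\frac1b\binom{a+b-1}{b-1}.$$
Thus the binomial coefficient in \cite{mh} is forced, up to the factor $b$, on every such recurrence. Outside this range we prove an upper bound and exponential lower bounds, which do not match in general.

As a small example, the numbers $1,0,1,6,90,\dotsc$ of $n\times n$ binary matrices with line sums $2$ satisfy
$$c_n=n(n-1)\,c_{n-1}+\tfrac12n(n-1)^2c_{n-2}.$$
The order is $2$, and there are two necklaces with two beads of each color: ${\bullet}{\bullet}{\circ}{\circ}$ and ${\bullet}{\circ}{\bullet}{\circ}$.

The remaining sections are:
\begin{itemize}
\item[\S2] Main results
\item[\S3] Brief review
\item[\S4] Applications
\item[\S5] Proof of a formula for the order
\item[\S6] Proof of the exact order and the bounds.
\end{itemize}

\section{Main results: Exact order, Bounds}

Throughout, $a\ge b\ge2$, $s:=a+b$ and $d:=\gcd(a,b)$. As in \cite{mh}, $a^{(k)}$ stands for $k$ copies of $a$. Fix margins $(\p,\q)$, possibly empty, with $\sum p_i=\sum q_j$ and all $q_j\le b$. Let
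$$c_n:=N\big((\p,a^{(bn/d)}),\,(\q,b^{(an/d)})\big),$$
or the same expression with $M$ in place of $N$. Every statement below holds for both choices. Empty $(\p,\q)$ gives the semi-regular case.

The \emph{order} $R$ is the least integer for which there are polynomials $P_0,\dotsc,P_R$, not all zero, with $\sum_iP_i(n)c_{n+i}=0$ for all large $n$. Their degrees are unrestricted. Let
$$K(a,b):=\frac1s\sum_{k\mid d}\phi(k)\binom{s/k}{b/k},$$
where $\phi$ is Euler's function. This counts circular arrangements of $a$ black and $b$ white beads up to rotation.

\begin{thm}[Exact order]\label{exact}
If $2a>b(b-2)$, then $R=K(a,b)$.
\end{thm}

\begin{thm}[Bounds]\label{bounds}
For all $a\ge b\ge2$, the order $R$ does not depend on $(\p,\q)$, and
\begin{enumerate}
\item $R\le K(a,b)$,
\item $R\ge\frac1a\Big(\binom ab+(b-1)\binom a{b-1}\Big)$,
\item $R\ge 2^{b-4}/b$,
\item $R\ge2^{r-1}$ if $a=b=r$.
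\end{enumerate}
\end{thm}

\noindent{\bf Remark.} These results are unconditional. They concern linear recursions, and are not running time bounds for arbitrary algorithms. We do not determine $R$ when $2a\le b(b-2)$.

\section{Brief review}

Let $H_n(r)$ and $H_n^*(r)$ count the $\N$-valued and the binary $n\times n$ matrices with all line sums $r$. Recurrences for $r=2$ are due to Anand, Dumir, and Gupta \cite{adg}. Goulden, Jackson, and Reilly \cite{gjr} approached small $r$ through Hammond series, and Gessel \cite{gessel} proved that recurrences exist for every $r$.

Chyzak, Mishna, and Salvy \cite{cms} made Gessel's method effective. Later computations have concentrated on regular graphs: degrees $5,6,7$ were reached by Chyzak and Mishna \cite{cm} and degree $8$ by Brochet, Chyzak, and Lairez \cite{bcl}; see also \cite{evnin}. These works are the closest to ours. They produce an equation for one degree at a time. For matrices we know of no earlier formula for the least order, and no lower bound that grows with the margins.

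Several of our tools are borrowed. Lemma \ref{gauss} is Gessel's scalar product written as a Gaussian expectation, a form used for magic squares by Diaconis and Gamburd \cite{dg}. Reducing an exponential integral modulo derivatives, and comparing the result with a graded commutative ring, is standard \cite{as,bcl,cm}. So is the use of irreducibility to prove minimality. The change of variable in Lemma \ref{sep} is a formal version of Levinson's normal form \cite{lev}. The main new steps are Lemmas \ref{adj} and \ref{sep}.

We quote two results. Let $W:=\C\langle\lambda,\partial\rangle$ be the Weyl algebra, with $\partial\lambda-\lambda\partial=1$, and let $\vartheta:=-\partial\lambda$.
\begin{itemize}
\item[(A)] (Mochizuki \cite[\S19.4]{moch}.) Under a morphism of smooth complex projective varieties, the direct image of a semisimple holonomic $D$-module has semisimple cohomology modules. Irregular singularities are allowed.
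\item[(B)] (Loeser and Sabbah \cite{ls}, combined with Deligne's index formula \cite[II.6.21]{del}.) If a $W$-module $Q$ is free of finite rank over $\C[\lambda]$, then $\dim_{\C(\vartheta)}\C(\vartheta)\otimes_{\C[\vartheta]}Q$ is the irregularity of $Q$ at infinity. This is the sum of the degrees in $\lambda$ of the exponents $\gamma$ in the exponential factors $e^{\gamma}$ of a basis of formal solutions.
\end{itemize}

\section{Applications}

\subsection{Compressing the lookup table}

Suppose that, for large $n$, a vector ${\bf v}_n\in\C^k$ is updated by ${\bf v}_{n+1}=U(n){\bf v}_n$, and that $c_n=\ell(n){\bf v}_n$, where the entries of $U$ and $\ell$ are rational functions. Then $c_n,\dotsc,c_{n+k}$ are $k+1$ linear forms in ${\bf v}_n$, so $k\ge R$. A companion matrix achieves $k=R$. Hence $R$ is the smallest table size for any scheme of this kind.

The theorems give the following values. A range appears where they give only bounds.
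$$\begin{array}{c|ccccccccc}
a&2&3&4&5&6&7&8&9&10\\\hline
b=2&2&2&3&3&4&4&5&5&6\\
b=3&&4&5&7&10&12&15&19&22\\
b=4&&&8\text{--}10&14&22&30&43&55&73\\
b=5&&&&16\text{--}26&11\text{--}42&23\text{--}66&99&143&201
\end{array}$$
For fixed $b$ we have $R\sim a^{b-1}/b!$ as $a\to\infty$. The $100\times100$ example of \cite{mh} has largest row sum $70$ and largest column sum $4$. If it is enlarged by rows of sum $70$ and columns of sum $4$, the counts have order exactly $K(70,4)=15558$.

\subsection{Magic squares and regular bipartite graphs}

For each $r\ge2$, the shortest recurrences in $n$ for $H_n(r)$ and $H_n^*(r)$ have order
$$2^{r-1}\le R\le K(r,r)\sim\frac{4^r}{2\sqrt\pi\,r^{3/2}}.$$
So Gessel's recurrences have order $2^{\Theta(r)}$, and no choice of polynomial coefficients makes them subexponential.

\section{Proof of a formula for the order}

We construct a semisimple $W$-module $L$, one of whose simple summands governs the counts. The formal solutions of $L$ fall into $b$ levels, and $R$ is a weighted count of those belonging to that summand.

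\subsection{Preliminary observations}

Let $X=(X_1,\dotsc,X_{2b})$ be the variables $\x=(x_1,\dotsc,x_b)$, $\y=(y_1,\dotsc,y_b)$. Define $h_k$ by $\sum_kh_k(\x)t^k=\exp\sum_jx_jt^j$, with $h_k=0$ for $k<0$. Then
\begin{equation}\label{newton}
\frac{\partial h_k}{\partial x_j}=h_{k-j},\qquad kh_k=\sum_j jx_jh_{k-j}.
\end{equation}
Take $\sigma=1$ for $\N$-valued matrices and $\sigma=-1$ for binary ones, and put
$$f:=h_a(\x)+h_b(\y),\qquad g:=\sigma\sum_{j=1}^b jx_jy_j .$$
Let $f_i,g_i$ be their derivatives in $X_i$, and let $D_i:=\partial/\partial X_i-g_i$. Define a linear functional $\EE$ on $\C[X]$ by
$$\EE\prod_j(x_jy_j)^{k_j}:=\prod_jk_j!\,(\sigma/j)^{k_j},$$
and $\EE:=0$ on all other monomials. Then $\EE\circ D_i=0$ for every $i$.

\begin{lem}[Gaussian form]\label{gauss}
If all $q_j\le b$, then $\EE\big[\prod_ih_{p_i}(\x)\prod_jh_{q_j}(\y)\big]$ equals $M(\p,\q)$ for $\sigma=1$, and $(-1)^{\sum p_i}N(\p,\q)$ for $\sigma=-1$.
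\end{lem}
\begin{proof}
The expectation is the coefficient of $t^\p w^\q$ in $\exp\big(\sigma\sum_{i,k}\sum_{j\le b}(t_iw_k)^j/j\big)$. Terms with $j>b$ would not affect this coefficient, so the series may be replaced by $\prod_{i,k}(1-t_iw_k)^{-\sigma}$.
\end{proof}

Give $x_j$ \emph{weight} $bj$ and $y_j$ weight $aj$, so that $f$ is homogeneous of weight $ab$. We say that $x_j,y_j$, and their indices $i$, have \emph{level} $j$. For $1\le m\le b$, set
\begin{align*}
\Delta_m&:=x_mh_{a-m}(\x)-y_mh_{b-m}(\y),\\
I_m&:=(X_i:\text{level}>m)+(f_i:\text{level}<m)+(\Delta_m),\qquad S_m:=\C[X]/I_m.
\end{align*}
Let $Z_m$ be the zero set of $I_m+(f-1)$, and $Z:=\bigcup_mZ_m$. Let $I$ be generated by all $\Delta_m$ and all $f_ig_j$ with $i$ of lower level than $j$, and put $S:=\C[X]/I$. In $S_m$ we abbreviate $\alpha:=h_{a-m}(\x)$ and $\beta:=h_{b-m}(\y)$.

\begin{lem}[The graded rings]\label{rings}\
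\begin{enumerate}
\item In $S_m$ we have $h_a(\x)=\frac bsf$, $h_b(\y)=\frac asf$, and $x_m\alpha=y_m\beta=\frac{ab}{sm}f$.
\item $S_m$ is free over $\C[f]$ of rank $\binom am\binom bm$, and $S_m/(f-1)=\C^{Z_m}$. A homogeneous polynomial lies in $I_m$ if and only if it vanishes on $Z_m$.
\item For $F\in S_m$, we have $\alpha\beta F\in(f)$ if and only if $F\in(x_m,y_m)$.
\item $I=\bigcap_mI_m$. The ring $S$ is free over $\C[f]$, and $S/(f-1)=\C^Z$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By \eqref{newton}, $ah_a(\x)=mx_m\alpha$ and $bh_b(\y)=my_m\beta$ in $S_m$. Now use $\Delta_m=0$.

(2) Work in the variables $x_1,\dotsc,x_m$. If $m$ consecutive $h_k$ with $k\ge1$ vanish at a point, then all later ones do, by \eqref{newton}. Then $\exp\sum x_jt^j$ is a polynomial, so the point is the origin. Hence $h_a,\dotsc,h_{a-m+1}$ is a regular sequence, and
$$B^a:=\C[x_1,\dotsc,x_m]/(h_{a-1},\dotsc,h_{a-m+1})$$
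is free over $\C[h_a]$ of rank $a(a-1)\cdots(a-m+1)/m!$. At a point of $\operatorname{Spec}B^a$ with $h_a\ne0$, the Jacobian $(h_{a-i-j})_{0\le i<m,\,1\le j\le m}$ is anti-triangular with anti-diagonal entries $h_{a-m}\neq0$. So the fibers over $h_a\ne0$ are reduced. Define $B^b$ likewise in $\y$. By (1), $S_m=B^a\otimes_{\C[f]}B^b$, which gives the first two claims. The last follows because a homogeneous multiple of $f-1$ in $S_m$ is zero.

(3) The condition is sufficient by (1). Conversely, $\alpha$ is not a zero divisor, so $\alpha\beta F\in(x_m\alpha)$ gives $\beta F\in(x_m)$. In $S_m/(x_m)=B^a/(x_m)\otimes_\C B^b/(y_m\beta)$ the annihilator of $\beta$ is $(y_m)$, since $\beta$ is not a zero divisor in $B^b$.

(4) Inspecting generators gives $I\subset I_m$. Let $F\in\bigcap I_m$. It has no constant term. Suppose inductively that $F\in I+(X_i:\text{level}\ge m)$, and work modulo the variables of level $>m$. After subtracting an element of $I$, we have $F\in(x_m,y_m)\cap I_m$. After subtracting a multiple of $\Delta_m$,
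$$F\in(x_m,y_m)\cap(f_i:\text{level}<m).$$
These generators together form a regular sequence, as in (2). So the intersection is the product, which lies in $I$. Thus $F\in I+(X_i:\text{level}>m)$, and finally $F\in I$.

It follows that $S$ embeds in $\bigoplus S_m$ and is free. The sets $Z_m$ are disjoint, because $x_m\ne0$ on $Z_m$. So the embedding becomes an isomorphism when $f$ is inverted.
\end{proof}

\subsection{A module of generating functions}

The polynomial $f$ is $y_b$ plus a polynomial in the other variables, which we call $X'$. So $(X',f)$ is a coordinate system. Let $\partial$ be the operator $D_i$ belonging to $y_b$, and let $D_i':=D_i-f_i\partial$. Then $(\partial F)e^{-g}$ and $(D_i'F)e^{-g}$ are the derivatives of $Fe^{-g}$ in these coordinates. Define
$$L:=\C[X]\Big/\sum_iD_i'\,\C[X].$$
This is a $W$-module, with $\lambda$ acting as multiplication by $f$.

We have $D_j'(f_iF)-D_i'(f_jF)=(f_iD_j-f_jD_i)F$. The weight of $f_ig_j$ exceeds that of $f_jg_i$ by $s$ times the level of $j$ minus $s$ times the level of $i$. When $i\neq j$ both have level $m$, $f_ig_j-f_jg_i=\pm m\Delta_m$. Comparing terms of highest weight gives:
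\begin{equation}\label{reduce}
\begin{gathered}
\text{each element of $I$ that is homogeneous of weight $w$ has the form}\\
\textstyle F_0+\sum_iD_i'F_i,\ \text{ with $F_0$ and all $F_i$ of weight $<w$.}
\end{gathered}
\end{equation}

\begin{lem}[Semisimplicity]\label{ss}
$L$ is a semisimple $W$-module.
\end{lem}
\begin{proof}
Regard $\C[X]$ as a $D$-module $\mathcal L$ on $\C^{2b}$, where the coordinates act by $f$ and the $-D_i'$ (for $X_i\ne y_b$), and the corresponding derivations act by $\partial$ and the $X_i$. These operators generate all polynomial differential operators on $\C[X]$, so $\mathcal L$ is simple. By \eqref{reduce}, Lemma \ref{rings}(4) and induction on weight, $\mathcal L$ is finitely generated over the coordinate ring. Hence it is a vector bundle with flat connection. The module $L$ is its restriction to the first coordinate axis, $\iota:Y\to\C^{2b}$.

Let $\mu$ be the blow-up of $Y$. The connection $\mu^*\mathcal L$ is simple, being simple on a dense open set. Extend it minimally to the blow-up of $\mathbb P^{2b}$ along the closure of $Y$, apply (A), and restrict to $\C^{2b}$. This shows that $\mu_+\mu^*\mathcal L=\mathcal L\otimes\mu_+\mathcal O$ has semisimple cohomology. As $Y$ has codimension at least $2$, the module $\iota_+\mathcal O_Y$ is a summand of a cohomology module of $\mu_+\mathcal O$. So $\mathcal L\otimes\iota_+\mathcal O_Y=\iota_+L$ is semisimple, and Kashiwara's equivalence gives the claim.
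\end{proof}

Let $W$ act on $\C[[u]]$ by $\lambda=d/du$ and $\partial=-u$. Since $\EE\circ D_i=0$, the formula $E(F):=\EE[Fe^{uf}]$ defines a $W$-linear map $E:L\to\C[[u]]$. By Lemma \ref{gauss},
\begin{equation}\label{gf}
E\Big(\prod_ih_{p_i}(\x)\prod_jh_{q_j}(\y)\Big)=\sum_{n\ge0}\frac{\sigma^{\sum p_i+abn/d}\,c_n}{(bn/d)!\,(an/d)!}\,u^{sn/d}.
\end{equation}
This series is nonzero. Indeed, the margins are bounded and their total tends to infinity, so the Gale--Ryser conditions hold for large $n$.

\begin{lem}\label{simple}
$E(L)$ is simple. In particular, it is generated by the series \eqref{gf}.
\end{lem}
\begin{proof}
The space $L/\partial L=\C[X]/\sum_iD_i\C[X]$ is spanned by $1$, so $\dim E(L)/uE(L)\le1$. Every nonzero submodule $Q\subset\C[[u]]$ has $Q\ne uQ$. Hence the semisimple module $E(L)$ has only one summand.
\end{proof}

\subsection{Expansions at infinity}\label{exp}

Put $\lambda=\rho^{ab}$, and fix $\om\in Z_m$. Substitute
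$$x_j=\rho^{b\min(j,m)}\hat x_j,\qquad y_j=\rho^{a\min(j,m)}\hat y_j.$$
Then $\rho^{-ab}f$ and $\rho^{-sm}g$ become polynomials in $\hat X$ and $1/\rho$. Their limits as $\rho\to\infty$ are $\hat f$, which is $f$ with the variables of level $>m$ set to zero, and $\hat g=\sigma\sum_{j\ge m}j\hat x_j\hat y_j$.

The Lagrange equations $v\hat f_i=\hat g_i$, $\hat f=1$ hold at $\om$, with $v=\sigma my_m/\alpha\ne0$. Near this solution, eliminating $v$ leaves the ideal $I_m+(f-1)$, which is reduced. So $\om$ is a nondegenerate critical point of $\hat g$ on $\hat f=1$. It therefore continues to a critical point $\om(\rho)$ of $g$ on $f=\lambda$, whose rescaled coordinates are analytic in $1/\rho$. Define $\gamma_\om\in\rho\,\C[\rho]$ by $g(\om(\rho))=\gamma_\om(\rho)+O(1)$. Its leading term is
\begin{equation}\label{lead}
\sigma m\,x_m(\om)y_m(\om)\,\rho^{sm}\ne0.
\end{equation}

Let $\Lambda_\om(F)$ be the formal Laplace expansion of $\int_{f=\lambda}Fe^{-g}\,dX'$ at $\om(\rho)$. Such expansions vanish on exact forms and commute with differentiation in the parameter. So $\Lambda_\om$ is a $W$-linear map on $L$, that is, a formal solution. Normalize it by a constant. If $F$ has weight at most $w$, and $F_w$ is its part of weight $w$, then
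\begin{equation}\label{laplace}
\Lambda_\om(F)=e^{-\gamma_\om}\rho^{\nu_m+w}\big(F_w(\om)+O(1/\rho)\big),
\end{equation}
where $\nu_m$ depends only on $m$. Monomials containing a variable of level $>m$ fall into the error term, and they also vanish at $\om$.

\begin{lem}[Endomorphisms]\label{end}
Filter $L$ by weight.
\begin{enumerate}
\item $\operatorname{gr}L=S$. The module $L$ is free over $\C[\lambda]$, and the $\Lambda_\om$, $\om\in Z$, form a basis of formal solutions.
\item Each $W$-endomorphism $\pi$ of $L$ has a constant matrix with $\Lambda_\om\circ\pi=\sum_{\om'}\pi_{\om\om'}\Lambda_{\om'}$, and $\pi_{\om\om'}=0$ unless $\gamma_\om=\gamma_{\om'}$.
\item $\pi$ preserves the filtration. On homogeneous elements of $S$, viewed as functions on $Z$, it acts by this matrix. In particular $\pi1\in\C\cdot1$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The surjection $\C[X]\to\operatorname{gr}L$ kills $I$, by \eqref{reduce}. A homogeneous element of its kernel vanishes on $Z$ by \eqref{laplace}, so it lies in $I$. Thus $\operatorname{gr}L=S$, and a homogeneous $\C[f]$-basis $(F_k)$ of $S$ is a $\C[\lambda]$-basis of $L$. The matrix $(F_k(\om))$ is invertible by Lemma \ref{rings}(4). By \eqref{laplace}, $(\Lambda_\om(F_k))$ is a formal fundamental matrix.

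(2) $\Lambda_\om\circ\pi$ is a formal solution with exponential factor $e^{-\gamma_\om}$.

(3) By (1) and \eqref{laplace}, an element $F\in L$ has filtration degree at most $w$ if and only if $e^{\gamma_\om}\rho^{-\nu_m}\Lambda_\om(F)=O(\rho^w)$ for all $m$ and all $\om\in Z_m$. By \eqref{lead}, $\gamma_\om$ determines $m$. Now apply (2).
\end{proof}

For an idempotent endomorphism $\pi$, let $T_m(\pi)$ be the rank of the block of its matrix indexed by $Z_m$. Using Lemma \ref{ss}, choose an idempotent endomorphism $\pi_0$ with kernel $\ker E$. Since $E(1)\ne0$, we have $\pi_01=1$. Hence $\pi_0L=W\cdot1\cong E(L)$, by Lemma \ref{simple}.

\begin{lem}[Order formula]\label{order}
$\displaystyle R=\frac d{ab}\sum_{m=1}^bm\,T_m(\pi_0)$.
\end{lem}
\begin{proof}
The operator $\vartheta=u\,d/du$ multiplies the $k$th coefficient of a series by $k$. Identify sequences that agree for large $k$. By Lemma \ref{simple}, $\C(\vartheta)\otimes E(L)$ is then the $\C(k)$-span of all shifts of the coefficient sequence of \eqref{gf}. Shifts that are incongruent modulo $s/d$ have disjoint supports. Those in one class span a space of dimension $R$, since the signs and factorials do not affect the order. So the total dimension is $(s/d)R$. By (B) and \eqref{lead}, it also equals $\sum_mT_m(\pi_0)\,sm/(ab)$.
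\end{proof}

\section{Proof of the exact order and the bounds}

It remains to find the numbers $T_m(\pi_0)$. The next lemma shows that the levels of a summand constrain one another.

\begin{lem}[Adjacent levels]\label{adj}
Let $\pi$ be an idempotent endomorphism of $L$, and $T_m=T_m(\pi)$. There are integers $A_0,\dotsc,A_b\ge0$, with $A_b=0$, such that
\begin{enumerate}
\item $A_m-A_{m-1}=\big(1-\frac{sm}{ab}\big)T_m$ for $1\le m\le b$,
\item $A_m+A_{m-1}\le T_m$ for $1\le m\le b$,
\item $A_0=0$ if $\pi1=0$, while $A_m\ge1$ for all $m<b$ if $\pi1=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $J_m:=(X_i:\text{level}>m)+(f_i:\text{level}\le m)$. Then $J_0$ is the ideal of the origin, $J_b=(1)$, and $J_m=I_m+I_{m+1}$ for $0<m<b$. By Lemma \ref{end}, $\pi$ acts on $S$ and preserves the grading and each $I_m/I$. So it acts on each $S_m$ and on each finite-dimensional space $\C[X]/J_m$. Let $A_m$ be its rank on the latter. Part (3) is immediate.

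Fix $m$. The images of $J_m$ and $J_{m-1}$ in $S_m$ are $\mathfrak a:=(\alpha,\beta)$ and $\mathfrak c:=(x_m,y_m)$. Thus $\pi\mathfrak a$ and $\pi\mathfrak c$ have codimensions $A_m$ and $A_{m-1}$ in $\pi S_m$, which is free of rank $T_m$ over $\C[f]$. On $S_m$, the map $\pi$ commutes with multiplication by $f$. By \eqref{lead} and Lemma \ref{end}(2), it also commutes with multiplication by $x_my_m$. By Lemma \ref{rings}(1), on $S_m[1/f]$ it therefore commutes with the units
$$y_m/\alpha=x_m/\beta\qquad\text{and}\qquad\alpha\beta,$$
which are constant multiples of $x_my_m/f$ and $f^2/(x_my_m)$.

(1) The first unit has weight $sm-ab$ and maps $\pi\mathfrak a$ onto $\pi\mathfrak c$. The Hilbert series of $\pi\mathfrak a$ is $P(t)/(1-t^{ab})$ for a polynomial $P$ with $P(1)=T_m$. Hence
$$A_m-A_{m-1}=\lim_{t\to1}\frac{(t^{sm-ab}-1)P(t)}{1-t^{ab}}=\Big(1-\frac{sm}{ab}\Big)T_m.$$

(2) By Lemma \ref{rings}(3), the second unit gives an injection $S_m/\mathfrak c\to\mathfrak a/(f)$ commuting with $\pi$. The ranks of $\pi$ on these two spaces are $A_{m-1}$ and $T_m-A_m$.
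\end{proof}

The group $G$ of $d$th roots of unity acts by $x_j\mapsto\zeta^jx_j$, $y_j\mapsto\zeta^{-j}y_j$. It preserves $f$, $g$, $\EE$ and each $Z_m$, and it fixes $y_b$. So it acts on $L$ by $W$-automorphisms. We now show that at level $b-1$ this symmetry explains every coincidence among the exponential factors.

\begin{lem}[Separation]\label{sep}
If $\om,\om'\in Z_{b-1}$ and $\gamma_\om=\gamma_{\om'}$, then $\om'\in G\om$.
\end{lem}
\begin{proof}
Put $m=b-1$. Identify $\om$ with the polynomials $\xi^0(t)=\sum x_jt^j$ and $\eta^0(t)=\sum y_jt^j$, both of degree $m$. For series $U,V$ without constant term, write $\langle U,V\rangle:=\sum_jjU_jV_j$, and write $h_k(U)$ for the $k$th coefficient of $e^U$.

\emph{Step 1: an auxiliary function.} For $U,V$ of degree $m$, consider $\langle U\circ\varphi,V\circ\psi\rangle$ as a function of
$$\varphi=z+\sum_{0<i<m}\varphi_iz^{i+1},\qquad\psi=z+\sum_{0<i<m}\psi_iz^{i+1}.$$
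When $U=V=z^m$ it equals $m+m^2\sum_i(m+i)\varphi_i\psi_i$ plus terms of higher order. So $\varphi=\psi=z$ is a nondegenerate critical point. When the ratios $U_l/U_m$, $V_l/V_m$ ($l<m$) are small, let $\Gamma(U,V)$ be the value at the nearby critical point.

The function $\Gamma$ is homogeneous of degree one in each argument, and is invariant under $(U(z),V(z))\mapsto(U(cz),V(z/c))$. Hence, for $U^0:=\eps^m\xi^0(z/\eps)$ and $V^0:=\eps^m\eta^0(z/\eps)$,
$$\Gamma(U^0,V^0)=\sum_{j\ge0}\eps^{2j}\,\Gamma_j(\xi^0,\eta^0).$$
Here $\Gamma_j$ is $x_my_m$ times a polynomial in the ratios $x_{m-l}/x_m$ and $y_{m-l}/y_m$. If these ratios are given degree $l$, the polynomial is homogeneous of degree $j$ in each of the two sets.

\emph{Step 2: we prove that}
\begin{equation}\label{gamma}
\gamma_\om=\sigma\sum_{j<m}\Gamma_j(\xi^0,\eta^0)\,\rho^{s(m-j)}.
\end{equation}
Let $\tau=\rho^{-s}$ and $\eps=\rho^{-s/2}$. Work in $\C[[\rho^{-1/2}]]$, with $O(\cdot)$ denoting divisibility. Write the coordinates of $\om(\rho)$ as $\rho^{bj}\xi_j$ and $\rho^{aj}\eta_j$. The Lagrange equations read
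\begin{equation}\label{lagr}
v\,h_{a-j}(\xi)=\sigma j\tau^{m-j}\eta_j,\qquad v\,h_{b-j}(\eta)=\sigma j\tau^{m-j}\xi_j,
\end{equation}
where $v$ is a unit. For $j>b$, put $\xi_j=0$ and define $\eta_j$ by the first equation. Then \eqref{lagr} holds for all $j\ge1$. It gives $\xi_j=O(\tau^{j-m})$ for $j>m$, and $h_{a-j}(\xi)=O(\tau^{m-j})$ for $0<j<m$. With \eqref{newton} it gives $ah_a(\xi)=bh_b(\eta)$, so $h_a(\xi)=b/s=h_a(\xi^0)$.

There is a series $\chi=t+\sum_{i\ge1}\tau^i\chi_it^{i+1}$ such that $\tilde\xi:=\xi\circ\chi$ has degree $m$. Indeed, modulo $\tau$, the coefficient of $t^{m+i}$ in $\xi\circ\chi$, divided by $\tau^i$, is $m\xi_m\chi_i$ plus a polynomial in $\chi_1,\dotsc,\chi_{i-1}$. So the equations can be solved by successive approximation. The inverse series $\varphi$ has the same shape as $\chi$. Changing variables in a residue, we find for $0\le j<m$ that
\begin{align*}
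h_{a-j}(\tilde\xi)&=\operatorname{Res}\,e^{\xi}\varphi^{j-a-1}\,d\varphi
=h_{a-j}(\xi)+\sum_{i\ge1}O(\tau^i)h_{a-j-i}(\xi)\\
&=h_{a-j}(\xi^0)+O(\tau^{m-j}).
\end{align*}
Put $\delta=\tilde\xi-\xi^0$. Using $e^{\tilde\xi}=e^\delta e^{\xi^0}$ and taking $l=m-j$, this becomes
$$\sum_{i\ge l}h_i(\delta)\,h_{a-m-(i-l)}(\xi^0)=O(\tau^l)\qquad(1\le l\le m).$$
We claim that $\delta_l=O(\tau^l)$. Otherwise, normalize the valuation by $\operatorname{ord}\tau=1$ and let $\kappa:=\min_l(\operatorname{ord}\delta_l)/l$, so that $0<\kappa<1$. Then $\operatorname{ord}h_i(\delta)\ge\kappa i$ for all $i$, with equality at the least $l$ attaining the minimum. Since $h_{a-m}(\xi^0)\ne0$, the left side for this $l$ has valuation $\kappa l<l$, a contradiction. The same argument applies to $\eta$, and produces a series $\psi$.

Now put $U=\eps^m\xi(z/\eps)$ and $V=\eps^m\eta(z/\eps)$, so that $g(\om(\rho))=\sigma\rho^{sm}\langle U,V\rangle$. Replace $\varphi,\psi$ by $\eps\varphi(z/\eps)$, $\eps\psi(z/\eps)$. Their coefficients $\varphi_i,\psi_i$ of $z^{i+1}$ are then $O(\eps^i)$. The $j$th coefficients of $U$ and $V$ are $O(\eps^{|j-m|})$. By the claim, those of $U-U^0\circ\varphi$ and $V-V^0\circ\psi$ are $O(\eps^{m+j})$. Therefore
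$$\langle U,V\rangle=\langle U^0\circ\varphi,V^0\circ\psi\rangle+O(\eps^{2m}).$$
By \eqref{lagr} and \eqref{newton}, for every $i\ge1$,
$$\langle z^{i+1}U',V\rangle=\sigma v\,\eps^i(a-i)h_{a-i}(\xi)=O(\eps^m),$$
and likewise with $U$ and $V$ exchanged. The derivative of $U^0\circ\varphi$ in $\varphi_i$ is $(z^{i+1}/\varphi')(U^0\circ\varphi)'$. Hence all first derivatives of $\langle U^0\circ\varphi,V^0\circ\psi\rangle$ in the $\varphi_i,\psi_i$ are $O(\eps^m)$.

Discard the coefficients with $i\ge m$, and then move to the exact critical point of Step 1 by Hensel's lemma. Both displacements are $O(\eps^m)$, so the value changes by $O(\eps^{2m})$. Thus $\langle U,V\rangle=\Gamma(U^0,V^0)+O(\rho^{-sm})$, which proves \eqref{gamma}.

\emph{Step 3: recovering the point.} On $Z_{b-1}$ we have $h_k(\y)=0$ for $2\le k\le b-1$. So $\eta^0(t)=\eta^*(wt)$, where
$$\eta^*(t):=-\sum_{l=1}^mt^l/l,\qquad w^b/b=h_b(\y)=a/s.$$
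By invariance, $\Gamma_j(\xi^0,\eta^0)=\Gamma_j(\xi^0(wt),\eta^*)$. For any $\xi=\sum x_lt^l$ of degree $m$, Step 1 gives $\Gamma_0(\xi,\eta^*)=-x_m$ and
$$\Gamma_j(\xi,\eta^*)=\kappa_jx_{m-j}+(\text{a function of }x_m,\dotsc,x_{m-j+1})\qquad(0<j<m),$$
with constants $\kappa_j$.

To compute them, take $U=z^m$ and $V=\eps^m\eta^*(z/\eps)$. The critical point is
$$\psi=z,\qquad\varphi\equiv z\Big(1-\frac{m\eps z}{m+1}\Big)^{1/m}\pmod{z^{m+1}}.$$
Indeed, $\langle\varphi^m,V\rangle=-1$ for all $\varphi$. Also $\varphi^m\equiv z^m-\frac{m\eps}{m+1}z^{m+1}\pmod{z^{2m}}$, so $\langle\varphi^m,z^{i+1}V'\rangle=-m\eps^i+m\eps^i=0$ for $0<i<m$. Differentiating the critical value in $U_{m-j}$ gives $\eps^j\kappa_j=\langle\varphi^{m-j},V\rangle$. That is,
$$\kappa_j=-\sum_{k=0}^j[z^k]\Big(1-\frac{mz}{m+1}\Big)^{1-j/m}.$$
All coefficients of this series after the first are negative, and its value at $z=1$ is positive. So every partial sum is positive, and $\kappa_j\ne0$.

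By \eqref{gamma}, $\gamma_\om$ therefore determines $\xi^0(wt)$. The parameter belonging to $\om'$ is $\zeta w$ with $\zeta^b=1$, so $\om'=(\xi^0(t/\zeta),\eta^0(\zeta t))$. Both points have $h_a=b/s$, so $\zeta^a=1$ as well.
\end{proof}

Let $\Pi$ be the idempotent that averages over $G$. By Lemma \ref{end}(3), its matrix averages functions on $Z$.

\begin{lem}[Necklaces]\label{neck}
$\frac d{ab}\sum_mm\,T_m(\Pi)=K(a,b)$.
\end{lem}
\begin{proof}
$T_m(\Pi)$ is the number of $G$-orbits on $Z_m$. An element of order $k$ fixes the points with $x_j=y_j=0$ whenever $k\nmid j$. There are none unless $k\mid m$. In that case the remaining coordinates satisfy the equations of $Z_{m/k}$ for the pair $(a/k,b/k)$, so there are $\binom{a/k}{m/k}\binom{b/k}{m/k}$ fixed points. (The proof of Lemma \ref{rings}(2) also covers $b/k=1$.) Burnside's lemma and the identity $\sum_ll\binom al\binom bl=\frac{ab}{a+b}\binom{a+b}b$ give
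$$\frac d{ab}\sum_mm\,T_m(\Pi)=\frac1{ab}\sum_{k\mid d}\phi(k)\sum_lkl\binom{a/k}l\binom{b/k}l=K(a,b).\qedhere$$
\end{proof}

Since $\pi_0L=W\cdot1$ is fixed by $G$, we have $\Pi\pi_0=\pi_0$. Since $E\circ\Pi=E$, we have $\pi_0\Pi=\pi_0$. So $\pi_1:=\Pi-\pi_0$ is an idempotent, and
\begin{equation}\label{split}
\pi_11=0,\qquad\pi_1\Pi=\pi_1,\qquad T_m(\pi_0)+T_m(\pi_1)=T_m(\Pi).
\end{equation}

\begin{lem}[Top levels]\label{top}
$T_{b-1}(\pi_1)=T_b(\pi_1)=0$, and $\sum_{m\le b-2}\big(1-\frac{sm}{ab}\big)T_m(\pi_1)=0$.
\end{lem}
\begin{proof}
By Lemmas \ref{end} and \ref{sep}, the matrix of $\pi_1$ on $Z_{b-1}$ is block diagonal with respect to the $G$-orbits. It kills the constant function, so it kills the indicator function of each orbit. These span the image of $\Pi$ on $Z_{b-1}$. As $\pi_1=\pi_1\Pi$, we get $T_{b-1}(\pi_1)=0$.

Apply Lemma \ref{adj} to $\pi_1$. Part (2) gives $A_{b-2}=A_{b-1}=0$, and we also have $A_0=A_b=0$. Part (1) with $m=b$ reads $0=-\frac baT_b$. Summing part (1) over $m\le b-2$ gives the last claim.
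\end{proof}

\noindent{\bf Proof of Theorem \ref{exact}}

The hypothesis $2a>b(b-2)$ says that $s(b-2)<ab$. So every coefficient in the sum of Lemma \ref{top} is positive, and all $T_m(\pi_1)$ vanish. Now \eqref{split} and Lemmas \ref{order} and \ref{neck} give $R=K(a,b)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{bounds}}

The formula of Lemma \ref{order} does not involve $(\p,\q)$.

(1) This follows from \eqref{split} and Lemma \ref{neck}.

(2) For $m=b-1$ and $m=b$, Lemma \ref{top} gives $T_m(\pi_0)=T_m(\Pi)\ge\frac1d\binom am\binom bm$. Keep only these two terms in Lemma \ref{order}.

(3) Apply Lemma \ref{adj} to $\pi_0$, and put $\theta=sm/(ab)\le2m/b$. Parts (1) and (2) of that lemma give
\begin{equation}\label{ratio}
\theta A_m\ge(2-\theta)A_{m-1}\ \text{ if }\theta\le1,\qquad
\theta A_m\le(2-\theta)A_{m-1}\ \text{ if }\theta\ge1.
\end{equation}
For $m\le b/2$ this yields $A_m\ge\frac{b-m}mA_{m-1}$. Since $A_0\ge1$, we get $A_m\ge\binom{b-1}m$ and $T_m\ge A_m+A_{m-1}\ge\binom bm$ in this range. Hence
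$$R\ge\frac1a\sum_{1\le m\le b/2}\binom{b-1}{m-1}\ge\frac{2^{b-3}}a,$$
which suffices when $a\le2b$. When $a>2b$, part (2) gives $R\ge\frac1b\binom{a-1}{b-1}\ge2^{b-1}/b$.

(4) Here $\theta=2m/r$. For $r/2\le m<r$, \eqref{ratio} gives $A_{m-1}\ge\frac m{r-m}A_m$. Descending from $A_{r-1}\ge1$, and combining with the range treated in (3), we get $A_m\ge\binom{r-1}m$ for every $m$. So $T_m\ge\binom rm$ for every $m$, and $R\ge\frac1r\sum_mm\binom rm=2^{r-1}$. \qed

\end{document}
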